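# Three Worlds for the Price of Three Dimensions: Baseline-Protected Semi-Bandits without Coverage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known adversarial bandit algorithms that combine near-optimal regret with near-constant regret to a baseline require the baseline to select every arm. We determine how far this requirement can be weakened in combinatorial semi-bandits. The relevant parameter is the dimension $k$ of the smallest face of the action polytope containing the baseline. When the mean losses are shifted once by a random vector with bounded density, the price of constant baseline regret has order
$$T,\qquad \sqrt{T\log\log T},\qquad \log T\log\log T,\qquad 1$$
for $k=0$, $k=1$, $k=2$ and $k\ge3$, respectively. The lower bounds hold for every non-covering baseline on any fixed-size or acyclic-routing action set. One horizon-free algorithm attains all four prices, on top of the usual $O(\sqrt T)$ adversarial and $O(\log T)$ stochastic rates. Its expected baseline regret is at most $1$ against every non-anticipating adversary.

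## 1 Introduction

In a combinatorial semi-bandit, a learner repeatedly picks a feasible set of at most $m$ out of $d$ arms, pays their total loss, and sees only the losses of the arms it picked. The hybrid-FTRL algorithm of Zimmert et al. (2019) has regret $O(\sqrt{mdT})$ against an adversary and $O(\log T)$ under i.i.d. losses. Hu, Cai and Vlatakis-Gkaragkounis (2026a) add a third goal. Their algorithm Duet keeps both rates up to logarithmic factors while losing only $O(\log T)$ to a given randomized baseline.

Duet needs *coverage*: the baseline must select each arm with positive probability. Coverage fails as soon as a network gains a link or a catalogue gains an item. Hu et al. justify the assumption with a lower bound for a baseline that always plays the same arm. This leaves open every baseline between the two extremes.

> *How much must a baseline randomize before it can be protected without giving up the arms it never plays?*

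Two qualifications are needed. First, we never weaken the protection, which must hold against every non-anticipating adversary. Second, the learning guarantee must depend on the instance, because an adversary can make the baseline's own actions tie exactly (Theorem 2(i)). We therefore prove bounds for each instance and then average them over a one-time random shift of the mean losses, in the spirit of smoothed analysis (Spielman and Teng, 2004). For i.i.d. losses, this average is the Bayes regret.

**Our contributions in the context of related work.** The answer depends on the *dimension* $k$ of the baseline. In a multi-armed bandit, $k+1$ is the number of arms the baseline uses. In acyclic routing, $k$ is the number of independent undirected cycles in the subnetwork it uses.

**Theorem (informal version of Theorems 1 and 2).** *Without coverage, constant baseline regret costs an additive smoothed regret of order $\sum_{3\le t\le T}(\log\log t/t)^{k/2}$, and this order cannot be improved.*

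Thus a baseline that randomizes over four arms can be protected at a bounded smoothed price, however many arms it ignores. With three arms, the optimal smoothed stochastic regret can be $\log T\log\log T$ even though the gap is bounded below.

| | Baseline | Baseline regret | Adversarial | Stochastic, gap bounded below |
|---|---|---|---|---|
| Duet | covers every arm | $O(\log T)$ | $O(\sqrt T\log^3T)$ | $O(\log^4T)$ |
| This paper | $k=0$ | $\le1$ | $\Theta(T)$ | $\Theta(T)$ |
| | $k=1$ | $\le1$ | $\Theta(\sqrt{T\log\log T})$ | $\Theta(\sqrt{T\log\log T})$ |
| | $k=2$ | $\le1$ | $O(\sqrt T)$ | $\Theta(\log T\log\log T)$ |
| | $k\ge3$ | $\le1$ | $O(\sqrt T)$ | $O(\log T)$ |

*Table 1: Duet's learning rates are worst-case, and ours are smoothed. Each $\Theta$ is matched already in multi-armed bandits, for $k=1$ along infinitely many horizons.*

Constant baseline regret goes back to Even-Dar et al. (2008) under full information. Under bandit feedback, Lattimore (2015) showed that it forces linear regret when the baseline is a single arm. The positive results of Müller et al. (2025) and Hu et al. (2026a,b) assume coverage. Without it, Müller et al. compete only with the baseline's support.

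A second line of work spends past gains on exploration. Conservative bandits (Wu et al., 2016) receive a fixed allowance in every round, whereas our learner must earn its allowance. Reinvesting earned gains appears in safe opponent exploitation (Ganzfried and Sandholm, 2015). Kiyohara et al. (2025) use the same idea to reach actions outside a logging policy's support and evaluate it empirically. To our knowledge, its optimal regret and the role of the dimension have not been identified before.

### 1.1 Key idea and technical contributions: earn first, then explore

The learner can tilt the baseline among the baseline's own actions at almost no risk. If these actions differ in mean loss by about $\gamma$, the tilt begins to earn after about $\log\log(1/\gamma)/\gamma^2$ rounds. Before then, a protected learner can afford only boundedly many plays of uncovered arms. We prove this by adapting the iterated-logarithm lower bound for sequential tests of Farrell (1964).

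The learner is therefore still stuck at round $t$ when $\gamma\lesssim\sqrt{\log\log t/t}$. In $k$ dimensions this has probability about $(\log\log t/t)^{k/2}$. As in Pólya's recurrence theorem, these probabilities are summable exactly when $k\ge3$.

Matching this bound raises two difficulties. First, running FTRL at time $t$ risks about $\sqrt t$, and earning that much by tilting would turn $\log\log$ into $\log$. We earn only a polylogarithmic amount and use it to fund a cheap *scout* for the uncovered arms.

Second, FTRL must keep paying its own way without forced exploration. We show that FTRL estimates the baseline accurately whenever its estimated gain is small (Lemma 3). Together with the stopped certificate of Hu et al. (2026a), this lets each run pay for a much longer one.

*Organization.* Section 2 gives the setting, and Section 3 the algorithm and results. Sections 4 and 5 prove the upper and lower bounds. The appendices supply two tail bounds and a summation.

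## 2 Setting and objectives

**Actions.** Let $\mathcal X\subseteq\{0,1\}^d$ contain $N\ge2$ actions, with every arm in some action. Put $m=\max_X\|X\|_1$ and $\mathcal P=\operatorname{conv}\mathcal X$.

**Protocol.** On round $t$ the learner chooses a distribution on $\mathcal X$ with mean $x_t$. A *non-anticipating* adversary sees this distribution and the past, and chooses $\ell_t\in[0,1]^d$. The learner then draws $X_t$ with fresh randomness and observes the selected coordinates of $\ell_t$. The estimate $\hat\ell_{t,i}=X_{t,i}\ell_{t,i}/x_{t,i}$, set to zero on unselected arms, is conditionally unbiased when $x_{t,i}>0$.

**Regret.** Write $\mathcal R_T(x)=\mathbb E\sum_{t\le T}\langle x_t-x,\ell_t\rangle$ and $\mathcal R^*_T=\max_{X\in\mathcal X}\mathcal R_T(X)$.

**Baseline.** The baseline is a known distribution on $\mathcal X$ with mean $x^c$. Arm $i$ is *uncovered* if $x^c_i=0$. Let $F$ be the smallest face of $\mathcal P$ containing $x^c$, and let $k=\dim F$. Define
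$$\mathcal V=\{v:\ x^c+v\in\mathcal P,\ x^c-v\in\mathcal P\},\qquad \|\mu\|_c=\max_{v\in\mathcal V}\langle v,\mu\rangle .$$
The set $\mathcal V$ spans the $k$-dimensional direction space $V$ of $F$. Hence $\|\cdot\|_c$ is a seminorm with kernel $V^\perp$. Every $v\in\mathcal V$ satisfies $|v_i|\le x^c_i$.

The baseline has a *blind spot* if, for some $\mu^\circ\in(0,1)^d$, both $x^c$ and an action containing an uncovered arm minimize $\langle\cdot,\mu^\circ\rangle$ over $\mathcal P$. If some positive loss vector makes all actions tie, then every non-covering baseline has a blind spot. This applies to fixed-size families, using constant losses. It also applies to source–sink paths in an acyclic graph, using increments of an increasing vertex potential.

**Environments.** In an *oblivious* environment, the loss vectors are independent of one another and of the learner's randomness, with arbitrary means $\mu_t$. Every deterministic loss sequence is an example.

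An i.i.d. environment with mean $\mu$ has *slack* $\gamma=\|\mu\|_c$. Its *gap* $\Delta\ge0$ is the difference in mean loss between the two best actions. It is *Bernoulli* if its coordinates are independent Bernoulli variables.

For $\sigma\in(0,1]$, a random vector $\xi$ is *$\sigma$-smooth* if
$$\Pr(\|\xi-a\|_c\le r)\le(r/\sigma)^k\qquad\text{for all }a\in\mathbb R^d,\ r>0 .$$
Every bounded random vector with a bounded density is $\sigma$-smooth for some $\sigma$. A *$\sigma$-smoothed* environment draws such a $\xi$ once. Given $\xi$, it is oblivious with means $\mu_t+\xi\in[0,1]^d$, where the sequence $(\mu_t)$ is fixed in advance.

**Conventions.** Let $\operatorname{llog}u=\log\log(e^e+u)$, $k'=\min\{k,3\}$, and
$$\Phi_0(T)=T,\quad\Phi_1(T)=\sqrt{T\operatorname{llog}T},\quad\Phi_2(T)=\log(eT)\operatorname{llog}T,\quad\Phi_k(T)=1\ \ (k\ge3).$$
In the upper bounds, $C$ and $c$ are positive universal constants, and $A$ denotes a quantity of the form $Cd^{C}$. Their values may change between lines.

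## 3 Our results

### 3.1 The Trio scheme

Trio (**T**urning **R**eserves **I**nto **O**bservations) uses epochs $I_j=\{2^{j-1}+1,\dots,2^j\}$, $j\ge1$. It plays the baseline on round 1, which we count as a mixed round, and begins a mixed phase in epoch 1. If $k=0$ it plays the baseline forever and its guarantees are trivial, so assume $k\ge1$.

**The base learner.** We use hybrid-FTRL as set up by Hu et al. (2026a). Pad all actions to size $m$ with $m$ zero-loss arms, and delete the coordinates that are constant across actions. The resulting polytope $\mathcal Q$ has at most $2d$ coordinates and constant coordinate sum $m_0\le m$. On its $n$th round the learner plays the minimizer over $\mathcal Q$ of
$$\langle z,\hat L\rangle+\sqrt n\sum_i\big[-\sqrt{z_i}+(1-z_i)\log(1-z_i)\big],$$
where $\hat L$ sums its earlier estimates. All coordinates of the minimizer lie in $(0,1)$, so every arm has positive probability.

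**Fact 1** (Hu et al., 2026a, pure cases of Lemmas 2 and G.1). *Start a fresh copy at a stopping time and end it at a stopping time at most $H$ rounds later, with $H$ deterministic. Let $U=[\max_X\sum_t\langle x_t-X,\hat\ell_t\rangle]_+$, summed over these rounds. Conditionally on the starting history,*
$$\mathbb E\,U\le\rho\sqrt H,\qquad\rho:=300\sqrt{md},$$
*against any non-anticipating adversary. Under i.i.d. losses with $\Delta>0$, also $\mathbb E\,U\le C(md/\Delta)\log(eH)$.*

This statement does not involve the baseline and needs no coverage.

**Pure phases.** A pure phase runs a fresh base learner. It has an integer *term* $h\ge4$, which allows it to run until round $2^h$, and a *fee* $K_h=\rho2^{h/2}$. Let
$$G_t=\max_{X\in\mathcal X}\sum_{u}\langle x^c-X,\hat\ell_u\rangle\ \ge 0,$$
where $u$ ranges over the phase's rounds up to $t$. After round $t$, apply the first rule that fits.

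- **Long renewal.** If $2^{h-2}\le t\le2^{h-1}$ and $G_t\ge K_{\lceil3h/2\rceil}$, open a pure phase of term $\lceil3h/2\rceil$.
- **Short renewal.** If $2^{h-1}\le t\le2^h$ and $G_t\ge K_{h+3}$, open a pure phase of term $h+3$.
- **Lapse.** If $t=2^h$, begin a mixed phase in epoch $h+1$.

**Mixed phases.** Choose $v_1,\dots,v_k\in\mathcal V$ spanning a parallelepiped of maximal volume, and put $\mathcal V_0=\{\pm v_1,\dots,\pm v_k\}$. By Cramer's rule, every element of $\mathcal V$ has coefficients in $[-1,1]$ in this basis. Therefore
$$\max_{v\in\mathcal V_0}\langle v,\mu\rangle\ge\|\mu\|_c/k.\tag{1}$$

A mixed phase in epoch $j$ keeps up to three fresh *accounts*. Each is a vector of positive weights, whose sum is the account's *value*.

Two of the accounts are *bets*, in the style of coin betting (Orabona and Pál, 2016). A bet with rate $\lambda$ and target $W$ starts from value $b_j=1/(2j(j+1))$, split evenly over $\mathcal V_0$. It updates
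$$w(v)\leftarrow w(v)\,(1+\lambda\langle v,\hat\ell_t\rangle)$$
and closes, keeping its value, once that value reaches $W$. With $\kappa_j=\log(ej)$, the accounts are as follows.

- The **small bet** has target $M_j=2md(j+1)^3$ and rate $\min\{\sqrt{\kappa_j2^{-j}},\,1/(8M_j)\}$.
- The **large bet** has target $K_{j+3}$ and rate $1/(8K_{j+3})$.
- The **scout** is an unnormalized form of Exp3 (Auer et al., 2002), with rate $\eta_j=\min\{j^32^{-j},\,1/(8K_{j+3})\}$. It starts from $p(X)=1/N$ and updates $p(X)\leftarrow p(X)\exp(\eta_j\langle x^c-X,\hat\ell_t\rangle)$.

As soon as the large bet or the scout has value at least $K_{j+3}$, the phase ends and opens a pure phase of term $j+3$. If this does not happen within $I_j$, the phase is *complete*, and a new mixed phase begins in epoch $j+1$. The scout is present only if epoch $j-1$ was a complete mixed phase whose small bet reached its target.

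On a mixed round, Trio plays a distribution with mean
$$x_t=x^c-\sum_{\text{open bets}}\lambda\sum_{v\in\mathcal V_0}w(v)\,v-\eta_j\sum_Xp(X)\,(x^c-X),\tag{2}$$
where the last term is omitted if there is no scout.

For each open account, rate times value is at most $1/8$. So (2) is a convex combination of $x^c$, the points $x^c-v$, and the actions, with weight at least $5/8$ on $x^c$. In particular, on mixed rounds,
$$|\langle v,\hat\ell_t\rangle|\le\langle x^c,\hat\ell_t\rangle\le2m\qquad(v\in\mathcal V).\tag{3}$$
The rules also ensure that terms strictly increase, and that a phase of term $h$ is opened by the end of round $2^{h-3}$.

### 3.2 Main guarantees and their limits

**Theorem 1 (Three worlds without coverage).** *For every action set, baseline and horizon $T$, Trio satisfies the following.*

1. ***Baseline protection.*** *Against every non-anticipating adversary, $\mathcal R_T(x^c)\le1$.*
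2. ***Adversarial learning.*** *In every $\sigma$-smoothed environment,*
$$\mathbb E_\xi\,\mathcal R_T^*\le C\sqrt{mdT}+A\sigma^{-k'}\Phi_k(T).$$
3. ***Stochastic adaptivity.*** *In every i.i.d. environment,*
$$\mathcal R^*_T\le C\min\Big\{\sqrt{mdT},\ \frac{md}{\Delta}\log(eT)\Big\}+A\min\Big\{T,\ \frac{\operatorname{llog}(1/\gamma)}{\gamma^2}\Big\}.$$
*If the mean vector is $\sigma$-smooth, the last term has expectation at most $A\sigma^{-k'}\Phi_k(T)$.*

*Trio does not know $T$, $\Delta$, $\gamma$, $\sigma$ or the type of environment.*

**Theorem 2 (Lower bounds).** *Suppose the baseline has a blind spot. There are constants $c,T_0>0$, depending only on $(\mathcal X,x^c)$, with the following property. For each $B\ge1$ there is a prior $\Pi_B$ on Bernoulli means, uniform on a convex set of volume at least $cB^{-d}$, for which the statements below hold.*

*Let $T\ge\max\{T_0,B^5\}$. Take any algorithm with $\mathcal R_T(x^c)\le B$ in all Bernoulli environments, and write $\overline{\mathcal R}_n=\mathbb E_{\Pi_B}\mathcal R_n^*$.*

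- *(i) Some Bernoulli environment has $\mathcal R_T^*\ge cT/B$. If $k=0$, then $\overline{\mathcal R}_T\ge cT/B$.*
- *(ii) If $k=1$, then $\overline{\mathcal R}_T\ge c\sqrt T$, and $\overline{\mathcal R}_n\ge c\,\Phi_1(n)$ for some $n\in[\sqrt T,T]$.*
- *(iii) If $k=2$, then $\overline{\mathcal R}_T\ge c\,\Phi_2(T)$.*
- *(iv) If $k\ge1$, some environment in the support of $\Pi_B$ has $0<\gamma\le T^{-1/5}$ and $\mathcal R^*_T\ge c\operatorname{llog}(1/\gamma)/(B\gamma^2)$.*

*For multi-armed bandits, $\Delta\ge c/B$ throughout the support of $\Pi_B$.*

The prior $\Pi_B$ defines a smoothed environment, so the two theorems give Table 1. The polynomial thresholds persist under the logarithmic budget that Duet allows itself.

**Corollary 3.** *Suppose the baseline has a blind spot and the Bernoulli means are uniform on $[0,1]^d$. Subject to polylogarithmic worst-case baseline regret, Bayes regret $\widetilde O(\sqrt T)$ is attainable if and only if $k\ge1$. Polylogarithmic Bayes regret is attainable if and only if $k\ge2$.*

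*Proof.* The uniform prior dominates $cB^{-d}\Pi_B$, so Theorem 2(i) and (ii) give necessity. A union bound over pairs of actions gives $\Pr(\Delta\le r)\le N^2r$. The first term in part 3 of Theorem 1 therefore has mean $O(\log^2T)$, which gives sufficiency. ∎

## 4 Why Trio works

Fix $T$. All sums over rounds stop at $T$, and a phase interrupted by the horizon is evaluated there.

### 4.1 Every phase is paid for in advance

Let $g_t=\langle x^c-x_t,\hat\ell_t\rangle$. Every covered arm always has positive probability, so $\mathcal R_T(x^c)=-\mathbb E\sum_tg_t$. The next lemma thus proves part 1 of Theorem 1.

**Lemma 1.** *Against every non-anticipating adversary, $\mathbb E\sum_{t\text{ mixed}}g_t\ge-1$ and $\mathbb E\sum_tg_t\ge-1$.*

*Proof.* By (2), on a mixed round $g_t$ splits into one share per open account. A bet's share equals the change in its value. The initial values of all bets total at most $2\sum_jb_j=1$.

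Put $y(X)=\langle x^c-X,\hat\ell_t\rangle$. The scout's share is $\eta_j\sum_Xp(X)y(X)$. By (3), $\eta_jy(X)\le1$. Since $e^u\le1+u+u^2$ for $u\le1$, the scout's value rises by at most its share plus $\eta_j^2\sum_Xp(X)y(X)^2$.

We have $y(X)^2\le4m^2+m\sum_iX_i\hat\ell_{t,i}^2$ and $\eta_j\sum_Xp(X)X_i\le x_{t,i}$. Hence
$$\eta_j\sum_Xp(X)y(X)^2\le\frac{m^2}2+m\sum_ix_{t,i}\hat\ell_{t,i}^2,$$
which has conditional mean at most $2md$. Given its start, a scout's expected total share is therefore at least its expected final value minus
$$1+2md\,\eta_j|I_j|\le2mdj^3=M_{j-1}.$$
This deficit is covered by the final value of the small bet of epoch $j-1$.

Let $\Sigma$ be the total fee of pure phases opened by mixed phases, and $\Sigma'$ the total fee of those opened by renewal. Each fee in $\Sigma$ is covered by the final value of a distinct large bet or scout. All values are nonnegative, so
$$\mathbb E\sum_{t\text{ mixed}}g_t\ge\mathbb E\Sigma-1 .$$

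Within a pure phase, $\sum_tg_t\ge G-U$, where $G$ is the final value of $G_t$. We always have $G\ge0$, and at a renewal $G$ is at least the next fee. By Fact 1, the conditional mean of $U$ is at most the phase's own fee. Thus
$$\mathbb E\sum_{t\text{ pure}}g_t\ge\mathbb E\Sigma'-\mathbb E(\Sigma+\Sigma')=-\mathbb E\Sigma .$$
Adding the last two displays completes the proof. ∎

By Lemma 1 and unbiasedness, every action $X$ satisfies
$$\mathcal R_T(X)\le1+\mathbb E\!\!\sum_{\text{pure phases}}\!\!U+S_T(X),\qquad S_T(X):=\mathbb E\!\sum_{t\text{ mixed}}\!\langle x^c-X,\ell_t\rangle.\tag{4}$$

A phase of term $h$ does not end before round $2^{h-2}$. So at most one phase with $2^h\ge4T$ plays by round $T$, and Fact 1 gives
$$\mathbb E\sum_{\text{pure phases}}U\le\rho\sqrt T+\sum_{2^h<4T}\rho2^{h/2}\le8\rho\sqrt T.\tag{5}$$

### 4.2 Slack makes bets and renewals succeed

Fix an oblivious environment and define the slack of epoch $j$ by
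$$\gamma_j=\Big\|\frac1{|I_j|}\sum_{t\in I_j}\mu_t\Big\|_c .$$

**Lemma 2** (proved in Appendix A). *The probability that epoch $j$ is a complete mixed phase is at most $e\cdot\exp(-\gamma_j2^{j/2}/(Aj))$. The probability that, in addition, its small bet misses the target is at most $e\cdot\exp(-\gamma_j\sqrt{2^j/\kappa_j}/A)$.*

Pure phases do not mix in the baseline, so (3) is unavailable there. The next lemma replaces it.

**Lemma 3 (FTRL covers a competitive baseline).** *If $t$ is the $n$th round of a pure phase, $n\ge2$, then*
$$\sum_i\frac{x^c_i}{\sqrt{x_{t,i}}}\le\frac{2G_{t-1}}{\sqrt n}+4\sqrt{md}.$$

*Proof.* Let $z\in\mathcal Q$ be the iterate, and let $y\in\mathcal Q$ be the mean of the transformed baseline action. Then $\langle y-z,\hat L\rangle\le G_{t-1}$ and $\sum_i(y_i-z_i)=0$. First-order optimality in the direction $y-z$ gives
$$\sum_i(y_i-z_i)\Big(\frac1{2\sqrt{z_i}}+\log(1-z_i)\Big)\le\frac{G_{t-1}}{\sqrt n}.$$
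Now use $\sum_i\sqrt{z_i}\le\sqrt{2md}$ and
$$(y_i-z_i)\log\frac1{1-z_i}\le(1-z_i)\log\frac1{1-z_i}\le z_i .$$
We obtain $\sum_iy_i/\sqrt{z_i}\le2G_{t-1}/\sqrt n+\sqrt{2md}+2m_0$. The deleted original arms belong to every action and add at most $m-m_0$. ∎

**Lemma 4** (proved in Appendix B). *The probability that a phase of term $h$ is opened and lapses is at most $2\exp(-c\gamma_h2^{h/2}/\rho)$. The probability that it is opened and makes no long renewal is at most $2\exp(-c\gamma_{h-1}2^{h/4}/\rho)$.*

### 4.3 Scouts make waiting cheap

Consider a mixed phase in epoch $j+1$. There are two cases.

*The phase has no scout.* It contributes at most $m2^j$ to the sum in $S_T(X)$. This case arises only if a phase of term $j$ lapsed, or if epoch $j$ was a complete mixed phase whose small bet missed its target.

*The phase has a scout.* This case arises only if epoch $j$ was a complete mixed phase. Before the last round we have $p(X)<K_{j+4}$, and (3) bounds the last round. So, pathwise,
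$$\sum_t\langle x^c-X,\hat\ell_t\rangle\le\frac{\log(NK_{j+4})}{\eta_{j+1}}+2m\le\frac{A2^j}{j^2}.$$
The scout gives every arm positive probability. The same bound therefore holds for the true losses in conditional expectation.

Lemmas 2 and 4 now give, in every oblivious environment,
$$S_T(X)\le2m+A\sum_{j\ge1:\,2^j<T}2^j\Big[e^{-\gamma_j\sqrt{2^j/\kappa_j}/A}+\frac1{j^2}\,e^{-\gamma_j2^{j/2}/(Aj)}\Big].\tag{6}$$

### 4.4 Summing over phases gives both learning rates

*Proof of Theorem 1, part 2.* Apply (6) conditionally on $\xi$. Smoothness gives $\Pr(\gamma_j\le r)\le(r/\sigma)^{k'}$. Hence, for $s>0$,
$$\mathbb E\,e^{-\gamma_j/s}=\int_0^\infty e^{-u}\Pr(\gamma_j\le us)\,du\le6(s/\sigma)^{k'}.$$
The mean of the right side of (6) is therefore at most
$$2m+A\sigma^{-k'}\sum_{2^j<T}2^{j(1-k'/2)}\big(\kappa_j^{k'/2}+j^{k'-2}\big)\le A\sigma^{-k'}\Phi_k(T).$$
Combine this with (4) and (5). ∎

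*Proof of Theorem 1, part 3.* Since $\mathcal R^*_T\le mT$, we may assume $\gamma>0$ and prove the bound with last term $A\operatorname{llog}(1/\gamma)/\gamma^2$. Here $\gamma_j=\gamma\le m$ for all $j$, and Appendix C bounds (6) by that term. In view of (4) and (5), it remains to bound the pure phases when $\Delta>0$.

Put $H_0=(\rho/\gamma)^4$. Phases with $2^h\le H_0$ contribute at most the sum of their fees, which is at most $4\rho^3/\gamma^2$.

Group the other phases played by round $T$ into maximal chains linked by long renewals. Every chain but the last ends with a phase that makes no long renewal. By Lemma 4, the expected number of chains is at most
$$1+\sum_{2^h>H_0}2\exp\big(-c(2^h/H_0)^{1/4}\big)\le C.$$
Along a chain, terms grow by a factor of at least $3/2$, and at most one has $2^h\ge4T$. So each chain satisfies $\sum_h\log(e\min\{2^h,T\})\le C\log(eT)$. Applying Fact 1 at the start of each phase, these phases contribute at most $C(md/\Delta)\log(eT)$ in total.

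For the final assertion, let $u\ge1$. If $\gamma\ge\sqrt{\operatorname{llog}(u)/u}$, then $1/\gamma\le u$, and so $\operatorname{llog}(1/\gamma)/\gamma^2\le u$. Therefore
$$\mathbb E\min\Big\{T,\frac{\operatorname{llog}(1/\gamma)}{\gamma^2}\Big\}\le1+\sigma^{-k'}\int_1^T\Big(\frac{\operatorname{llog}u}u\Big)^{k'/2}du\le C\sigma^{-k'}\Phi_k(T).\qquad∎$$

## 5 Why no learner does better

This section proves Theorem 2. Constants here may depend on $(\mathcal X,x^c)$, and $|\cdot|$ is the Euclidean norm.

### 5.1 A better action can hide behind a near-tie

Let the vector $\mu^\circ$, the action $Y$ and its uncovered arm $i$ witness the blind spot. Since $x^c$ lies in the relative interior of $F$, the loss $\mu^\circ$ is constant on $F$, and no action in $F$ contains $i$.

Choose $a\in\mathbb R^d$ such that $\langle X-x^c,a\rangle$ is $0$ for actions in $F$ and at least $2$ for all other actions. Put $\beta=\langle Y-x^c,a\rangle+3$ and $\varepsilon=c_0/B$, where $c_0\le1$ is a small constant. For $\theta\in V$ and $\zeta\in V^\perp$, both of norm at most $r_*=\varepsilon/\sqrt d$, define
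$$\mu^\theta=\mu^\circ+\varepsilon a+\zeta+\theta,\qquad\nu^\theta=\mu^\theta-\varepsilon\beta e_i .$$
For small $c_0$, all these vectors lie in a fixed compact subset of $(0,1)^d$. Let $\Pi_B$ be the law of $\nu^\theta$ when $\theta$ and $\zeta$ are independent and uniform on their balls. It is uniform on a convex set of volume at least $cB^{-d}$.

Since $\mathcal P$ has diameter at most $\sqrt d$, two properties hold.

- Under $\mu^0$, actions in $F$ tie with the baseline, and every other action is worse by at least $\varepsilon$.
- Under $\nu^\theta$, every action in $F$ is worse than $Y$ by at least $3\varepsilon-2\varepsilon=\varepsilon$.

For multi-armed bandits, take $\mu^\circ=\frac12\mathbf 1$ and let $a$ be twice the indicator of the uncovered arms. Under $\nu^\theta$, arm $i$ then beats every other arm by at least $\varepsilon$. This proves the last claim of the theorem.

### 5.2 Protection confines the learner to the face

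Let $\mathbb P_\theta$ and $\mathbb Q_\theta$ be the joint laws of the uniform $\zeta$ and the observed history under $\mu^\theta$ and $\nu^\theta$, respectively. Let $\tau$ be the round of the $n_0$th play outside $F$, where $n_0=\lceil10B/\varepsilon\rceil$.

Under $\mu^0$, each play outside $F$ adds at least $\varepsilon$ to the baseline regret, and other plays add zero. Markov's inequality gives
$$\mathbb P_0(\tau\le T)\le1/10.\tag{7}$$
By the chain rule for relative entropy, there is a constant $C_0$ such that, for the history through round $n$,
$$\mathrm{KL}(\mathbb P_\theta\,\|\,\mathbb P_0)\le C_0n|\theta|^2.\tag{8}$$

Arm $i$ is observed at most $n_0$ times through round $\min\{\tau,T\}$. For the history stopped there, the chain rule gives
$$\mathrm{KL}(\mathbb Q_\theta\,\|\,\mathbb P_\theta)\le C_0n_0\varepsilon^2\beta^2\le11C_0\beta^2c_0\le1/50$$
once $c_0$ is small enough. By Pinsker's inequality, relative entropy at most $1/50$ changes any probability by at most $1/10$.

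On $\{\tau>n\}$, at least $n-n_0$ of the first $n$ plays lie in $F$. So, for $2n_0\le n\le T$,
$$\mathbb P_\theta(\tau\le n)\le3/10\quad\Longrightarrow\quad\mathbb E_\zeta\big[\mathcal R^*_n\text{ under }\nu^\theta\big]\ge\tfrac35\cdot\varepsilon\cdot\tfrac n2\ge\frac{\varepsilon n}4.\tag{9}$$

### 5.3 Most time scales cost an iterated logarithm

Put $J=\lfloor\log_2T\rfloor$ and $\kappa=\log J$. For integers $J/2<j\le J$, let
$$r_j=\sqrt{\frac{\kappa}{50C_02^j}},\qquad E_j=\{2^j/\kappa<\tau\le2^j\}.$$
We have $2^j\ge\sqrt T$ and $B\le T^{1/5}$. For large $T_0$, it follows that $2^j\ge2n_0$ and $r_j\le r_*$.

Call $j$ *good* if $\mathbb P_0(E_j)\le J^{-1/2}$. Each outcome belongs to at most $1+\log_2\kappa$ of the events $E_j$. So at most $\sqrt J(1+\log_2\kappa)$ indices are not good, and for large $T_0$ at least $J/4$ are good.

Fix a good $j$ and $|\theta|\le r_j$. Apply (8) through round $\lfloor2^j/\kappa\rfloor$. With Pinsker's inequality and (7), this gives
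$$\mathbb P_\theta(\tau\le2^j/\kappa)\le1/5 .$$
Next apply (8) through round $2^j$. Data processing and the inequality $\mathrm{kl}(p,q)\ge p\log(1/q)-\log2$ for Bernoulli relative entropy give, for large $T_0$,
$$\mathbb P_\theta(E_j)\le\frac{\kappa/50+\log2}{\kappa/2}\le\frac1{10}.$$
Hence (9) applies:
$$\mathbb E_\zeta\big[\mathcal R^*_{2^j}\text{ under }\nu^\theta\big]\ge\varepsilon2^j/4\qquad\text{for good }j\text{ and }|\theta|\le r_j.\tag{10}$$

### 5.4 The dimension decides how the scales add up

*Proof of Theorem 2.* In an i.i.d. environment, $\mathcal R_n^*$ is nonnegative and nondecreasing in $n$. Under the prior, $\Pr(|\theta|\le r)=(r/r_*)^k$ for $0<r\le r_*$.

(i) Apply (7) and (9) with $\theta=0$ and $n=T$. If $k=0$, then $\theta=0$ always.

(ii) If $|\theta|^2\le1/(50C_0T)$, then (7) and (8) give $\mathbb P_\theta(\tau\le T)\le1/5$. Such $\theta$ have probability at least $c/(\varepsilon\sqrt T)$, so (9) gives $\overline{\mathcal R}_T\ge c\sqrt T$. For a good $j$, (10) gives
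$$\overline{\mathcal R}_{2^j}\ge\frac{r_j}{r_*}\cdot\frac{\varepsilon2^j}4\ge c\sqrt{2^j\kappa}\ge c\,\Phi_1(2^j).$$

(iii) The annuli $\{r_j/\sqrt2<|\theta|\le r_j\}$ are disjoint and have probabilities $r_j^2/(2r_*^2)$. Summing (10) over them gives
$$\overline{\mathcal R}_T\ge\sum_{j\text{ good}}\frac{r_j^2}{2r_*^2}\cdot\frac{\varepsilon2^j}4\ge cJ\kappa\ge c\,\Phi_2(T).$$

(iv) Take a good $j$, a vector $\theta$ with $|\theta|=r_j$, and a $\zeta$ whose regret is at least the average in (10). Since $\nu^\theta-\theta\in V^\perp$, the slack $\gamma=\|\theta\|_c$ is within constant factors of $r_j$. So $\gamma\le T^{-1/5}$ for large $T_0$, and $\operatorname{llog}(1/\gamma)/\gamma^2\le C\kappa/r_j^2\le C2^j$. ∎

## 6 Discussion

Coverage is needed only when the baseline's own actions nearly tie, and the dimension of the baseline controls how often that happens. One dimension restores near-square-root smoothed regret, two restore polylogarithmic Bayes regret, and three make the price of protection bounded. For $k\ge2$, the leading smoothed term is the $O(\sqrt{mdT})$ benchmark named by Hu et al. (2026a), with no logarithmic or coverage factor. This is consistent with the impossibility result of Even-Dar et al. (2008), which concerns worst-case regret.

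Our bounds match in their dependence on $T$ and $\gamma$ at a constant budget. We have not optimized the dependence on $d$, $\sigma$ or a growing budget $B$. Duet has a worst-case learning guarantee for covering baselines that Theorem 1 does not replace. Like Duet, Trio enumerates actions and protects the baseline only in expectation.

**Future work.** It remains open to find the exact trade-off between $B$, $\sigma$ and the price, and to implement the scout with a linear optimization oracle.

## Appendix A. Proof of Lemma 2

*Proof idea.* The reciprocal of a well-aimed bet's weight, corrected for its drift, is a supermartingale.

Consider a bet in epoch $j$ with rate $\lambda$ and target $W$. By (1), some $v\in\mathcal V_0$ has $\sum_{t\in I_j}\langle v,\mu_t\rangle\ge|I_j|\gamma_j/k$.

By (3), $u_t=\lambda\langle v,\hat\ell_t\rangle$ satisfies $|u_t|\le2\lambda m\le1/4$. Hence $(1+u_t)^{-1}\le1-u_t+8\lambda^2m^2$. It follows that the product of the factors
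$$(1+u_t)^{-1}\exp\big(\lambda\langle v,\mu_t\rangle-8\lambda^2m^2\big),$$
taken over rounds on which the bet is open, is a nonnegative supermartingale starting at $1$.

If the bet stays below its target throughout $I_j$, then $\prod_t(1+u_t)\le2kW/b_j$. By Markov's inequality, this event has probability at most
$$\exp\big(\Lambda-\lambda|I_j|\gamma_j/k\big),\qquad\Lambda=\log(2kW/b_j)+8\lambda^2m^2|I_j|\ge1 .$$
For $x\ge0$ and $\Lambda\ge1$ we have $\min\{1,e^{\Lambda-x}\}\le e^{1-x/\Lambda}$. So the probability is at most $e\cdot\exp(-\lambda|I_j|\gamma_j/(k\Lambda))$.

For the large bet, $\lambda\ge2^{-j/2}/A$ and $\Lambda\le Aj$. For the small bet, $\lambda\ge\sqrt{\kappa_j2^{-j}}/A$ and $\Lambda\le A\kappa_j$. Substituting these gives the two claims. ∎

## Appendix B. Proof of Lemma 4

*Proof idea.* While a renewal test keeps failing, the estimated cumulative loss along $v\in\mathcal V$ stays in a bounded interval. Lemma 3 shows that its noise is too small to cancel a large drift repeatedly.

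For the long renewal, take $(j,K)=(h-1,K_{\lceil3h/2\rceil})$. For the lapse, take $(j,K)=(h,K_{h+3})$. In both cases $K\ge2\rho2^{h/2}$. The event in question implies the event $E$ that a phase of term $h$ plays all of $I_j$ and has $G_t<K$ for all $2^{j-1}\le t\le2^j$.

Choose $v\in\mathcal V$ with $\sum_{t\in I_j}\langle v,\mu_t\rangle=|I_j|\gamma_j$. For $t\in I_j$, let $\chi_t$ be the indicator that round $t$ belongs to a phase of term $h$ and $G_{t-1}<K$. This indicator is predictable, so the variables $D_t=\chi_t\langle v,\hat\ell_t-\mu_t\rangle$ are martingale differences.

The phase was opened by round $2^{h-3}$, and $t>2^{h-2}$. So its local round number is at least $2^{h-3}$. When $\chi_t=1$, Minkowski's inequality, $|v_i|\le x_i^c$ and Lemma 3 give
$$\big(\mathbb E[D_t^2\mid\text{past}]\big)^{1/2}\le\sum_i\frac{x_i^c}{\sqrt{x_{t,i}}}\le\frac{2K}{\sqrt{2^{h-3}}}+4\sqrt{md}\le8K2^{-h/2}.$$
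Since $|I_j|\le2^{h-1}$, the conditional variances sum to at most $32K^2$.

Cut $I_j$ into consecutive blocks, closing each block as soon as its sum of $\langle v,\mu_t\rangle$ reaches $10K$. Each summand is at most $m\le K$. So there are at least $|I_j|\gamma_j/(11K)-1$ closed blocks, and they are deterministic.

Because $x^c\pm v\in\mathcal P$, the phase's cumulative sum of $\langle v,\hat\ell_u\rangle$ through round $t$ has absolute value at most $G_t$. On $E$, the sum of $\langle v,\hat\ell_t\rangle$ over any block is therefore below $2K$. So every closed block has $\sum_tD_t<-8K$.

By Chebyshev's inequality, each block has this property with probability at most $1/2$, conditionally on the history before it. Hence
$$\Pr(E)\le2\cdot2^{-|I_j|\gamma_j/(11K)}.$$
Substituting the two choices of $(j,K)$ proves the lemma. ∎

## Appendix C. The sum (6) under i.i.d. losses

Let $\gamma_j=\gamma\in(0,m]$ for all $j$. Put $\alpha=\gamma/A$, enlarging $A$ so that $\alpha\le1/2$.

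Suppose a positive sequence satisfies $u_{j+1}\ge1.1u_j$ for $j\ge3$. Since $xe^{-\sqrt x}\le C\min\{x,1/x\}$ for $x>0$, summing geometric series gives
$$\sum_ju_je^{-\alpha\sqrt{u_j}}\le C/\alpha^2 .$$
This applies to both $u_j=2^j/j^2$ and $u_j=2^j/\kappa_j$. The first choice bounds the second series in (6) by $C/\alpha^2$.

For the first series, let $j_*=\lceil4\log_2(1/\alpha)\rceil$. By the second choice, the terms with $j\le j_*$ total at most $C\kappa_{j_*}/\alpha^2$. For $j>j_*$ we have $\alpha\ge2^{-j/4}$. The remaining terms therefore total at most $\sum_j2^j\exp(-2^{j/4}/\sqrt{\kappa_j})\le C$.

Finally, $\kappa_{j_*}\le A\operatorname{llog}(1/\gamma)$, so $S_T(X)\le A\operatorname{llog}(1/\gamma)/\gamma^2$. ∎
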